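\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}

\title{A Short Convergence Proof for Adaptive Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sample selection~(ADASS), due to Zhao, Gao and Li, runs each training epoch on a subset of the data. Its convergence guarantee consists of two theorems, which bound the Moreau gradient of the selected loss and of the full loss. In this paper, we derive both bounds from one descent inequality with a proof of a few lines. The theorem for the full loss follows under its original hypotheses, with a smaller error term. The theorem for the selected loss is false as stated. We prove it with its original constants whenever at least $\sqrt n$ of the $n$ samples are selected, and a counterexample shows that this threshold is right up to a constant factor. We also give a bound that holds for subsets of every size.
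\end{abstract}

\section{Introduction}
Training a model on $n$ samples with losses $f_1,\ldots,f_n:\RB^d\to\RB$ amounts to solving
\begin{align}\label{eq:erm}
\min_{\w} F(\w):=\frac1n\sum_{i=1}^n f_i(\w).
\end{align}
To make an epoch cheaper, ADASS~\citep{zhao2019} keeps only a subset $S_t$ of the samples in epoch $t$ and takes an inexact proximal step on their loss. Section~5 of that paper states two $O(1/T)$ convergence theorems for weakly convex losses, assuming that the discarded samples are \emph{insignificant}. The first measures stationarity for the selected loss, and we call it the \emph{subset theorem}. The second measures stationarity for the objective in~\eqref{eq:erm}, and we call it the \emph{full-loss theorem}.

When no sample is discarded, ADASS is an inexact proximal point method~\citep{rockafellar1976}. Two kinds of analysis of such methods are closest to ours. The first applies strong convexity of the subproblem at its \emph{output}. \citet[Theorem~1]{chen2019} combine this with Young's inequality, a separate estimate of the initial gap, and summation with increasing weights. The two ADASS theorems have the same form as their result.

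The second applies strong convexity at the \emph{starting point} of the subproblem, which gives descent at once. This is the argument of \citet[Theorem~3.3]{davis2019pgsg}. Both estimates remain in use; see \citet[Lemmas~2 and~3]{xie2026}.

These analyses do not cover ADASS, whose subproblem is built from a changing part of $F$. The arXiv text of \citet{zhao2019} gives its two theorems without proofs, and we know of no later proof. In this paper, we give a short and complete one. Our results are the following:
\begin{itemize}
\item We prove the full-loss theorem with no added hypothesis and a smaller error term. The descent step is that of Davis and Grimmer with one more line. It needs neither Young's inequality nor any estimate of the distance from the output to the proximal point.
\item We prove the subset theorem, with its stated constants, when $|S_t|\ge\sqrt n$. From the one-step estimates of Chen et al.\ we keep only the squared triangle inequality and strong convexity at the output. The summation, which is also theirs, is shared by the two theorems.
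\item We show that the subset theorem cannot be proved as stated: it can fail when $|S_t|\le\sqrt{n/108}$, and no change of its numerical constants repairs it. Theorem~\ref{thm:main} is a replacement valid for all sizes.
\end{itemize}
The convergence proof consists of Lemma~\ref{lem:growth}, Lemma~\ref{lem:descent} and one summation. It uses no lemma or property from \citet{zhao2019}. Throughout, the Moreau gradient has its usual meaning as a proximal residual; see~\eqref{eq:grad}.

\section{Preliminary}
We use the following notation:
\begin{itemize}
\item $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $B(\w,r)$ is the closed ball of radius $r$ about $\w$;
\item $f_S=\frac1{|S|}\sum_{i\in S}f_i$ for nonempty $S\subseteq[n]$, so $f_{[n]}=F$;
\item $\w^*$ is a minimizer of $F$.
\end{itemize}

\begin{definition}
For $\mu,c>0$, a function $\phi$ is \emph{$\mu$-strongly convex} if $\phi-\frac\mu2\|\cdot\|^2$ is convex, and \emph{$c$-weakly convex} if $\phi+\frac c2\|\cdot\|^2$ is convex. Differentiability is not required.
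\end{definition}

\begin{definition}[\citealp{zhao2019}]
Let $\z$ be the minimizer of $\phi$ on $\Omega$, and let $\zeta\ge0$. A function $\psi$ is \emph{$\zeta$-insignificant at $\w\in\Omega$ with respect to $(\phi,\Omega)$} if
\[
|\psi(\w)-\psi(\z)|\le\zeta\,\bigl(\phi(\w)-\phi(\z)\bigr).
\]
\end{definition}

The only consequence of convexity that the proof needs is the following standard one.

\begin{lemma}\label{lem:growth}
If $\z$ minimizes a $\mu$-strongly convex function $\phi$ on a convex set $\Omega$, then $\phi(\w)-\phi(\z)\ge\frac\mu2\|\w-\z\|^2$ for all $\w\in\Omega$.
\end{lemma}
\begin{proof}
For $0<\tau<1$,
\[
0\le\phi(\z+\tau(\w-\z))-\phi(\z)\le\tau\bigl(\phi(\w)-\phi(\z)\bigr)-\tfrac\mu2\tau(1-\tau)\|\w-\z\|^2 .
\]
Divide by $\tau$ and let $\tau\to0$.
\end{proof}

Next, we recall ADASS. Its parameters are $r,\gamma>0$, $\alpha\in(0,1]$ and an integer $p\ge1$. It starts from $\w_0$ and $S_0=[n]$ and runs epochs $t=0,\ldots,T$. When $t$ is a positive multiple of $p$, it chooses a nonempty set $S_t$ with
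\begin{align}\label{eq:select}
\sum_{i\in S_t}|f_i(\w_t)-f_i(\w_{t-p})|\ge\alpha\sum_{i=1}^n|f_i(\w_t)-f_i(\w_{t-p})|.
\end{align}
In the other epochs it keeps the previous set. The regularized loss is split into a selected and a discarded part:
\[
F_t(\w)=nF(\w)+\frac n{2\gamma}\|\w-\w_t\|^2,\qquad
\hat F_t(\w)=\sum_{i\in S_t}\Bigl(f_i(\w)+\frac1{2\gamma}\|\w-\w_t\|^2\Bigr),\qquad
\bar F_t=F_t-\hat F_t .
\]
A solver is then run on $\hat F_t$ over $B_t=B(\w_t,r)$ and returns $\w_{t+1}\in B_t$. Let $\EB_t$ denote expectation given the history before this call. The two theorems share the following hypotheses.

\begin{assumption}\label{ass}
Each $f_i$ is $c$-weakly convex and $\gamma=1/(2c)$. For $t\ge1$, we have $\EB F(\w_t)-F(\w^*)\le\delta$ and
\begin{align}\label{eq:solver}
\EB_t\hat F_t(\w_{t+1})-\hat F_t(\w)\le\theta_{1,t}\|\w_t-\w\|^2+\theta_{2,t}\qquad\text{for all }\w\in B_t,
\end{align}
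where $\theta_{2,t}\le\theta_2/t$.
\end{assumption}

Since $1/(2\gamma)=c$, the function $\hat F_t$ is $c|S_t|$-strongly convex and $F_t$ is $cn$-strongly convex. The bounds of Zhao et al.\ treat $|S_t|$ and the constants $\theta$ and $\zeta$ of each epoch as fixed numbers. We also let them depend on the history before the call.

Finally, stationarity is measured through
\[
M_{\gamma,r}(\w;\phi)=\min_{\w'\in B(\w,r)}\Bigl\{\phi(\w')+\frac1{2\gamma}\|\w'-\w\|^2\Bigr\}.
\]
If $\z$ is the minimizer, we write
\begin{align}\label{eq:grad}
\nabla M_{\gamma,r}(\w;\phi)=(\w-\z)/\gamma .
\end{align}
This is the usual formula: for a proper closed $c$-weakly convex function and $\gamma<1/c$, the Moreau envelope is $C^1$ with gradient $(\w-\mathrm{prox}(\w))/\gamma$ \citep[Lemma~2.2]{davis2019model}. Here it is applied to $\phi$ restricted to the ball, with the ball held fixed. If $\|\z-\w\|<r$, then $M_{\gamma,r}$ agrees near $\w$ with the unconstrained envelope, so letting the ball move with $\w$ gives the same derivative. If $\|\z-\w\|=r$, the ball must be held fixed, since otherwise both theorems fail even for $n=1$ (Section~\ref{sec:ball}).

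\section{Analysis of One Epoch}
The two theorems differ in what they assume about the discarded part $\bar F_t$. For each set of hypotheses we define a reference point $\z_t$ and a coefficient $\kappa_t$.

\paragraph{Case A (selected loss).} With respect to $(\hat F_t,B_t)$, the function $\bar F_t$ is $\zeta_{1,t}$-insignificant at $\w_t$, where $\zeta_{1,t}\le1$, and $\zeta_{2,t}$-insignificant at $\w_{t+1}$. Put
\[
\z_t=\arg\min_{B_t}\hat F_t,\qquad \kappa_t=\frac{1+\zeta_{2,t}}n+\frac2{|S_t|}.
\]

\paragraph{Case B (full loss).} With respect to $(F_t,B_t)$, the function $\bar F_t$ is $\zeta_t$-insignificant at $\w_{t+1}$, where $\zeta_t<1$. Put
\[
\z_t=\arg\min_{B_t}F_t,\qquad \kappa_t=\frac1{n(1-\zeta_t)}.
\]

The same inequality then holds in both cases, for every outcome of the solver.

\begin{lemma}\label{lem:descent}
Let $\varepsilon_t=\hat F_t(\w_{t+1})-\hat F_t(\z_t)$. Under Assumption~\ref{ass}, in either case,
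\begin{align}\label{eq:descent}
\frac c2\|\w_t-\z_t\|^2\le F(\w_t)-F(\w_{t+1})+\kappa_t\varepsilon_t .
\end{align}
\end{lemma}
\begin{proof}
Write $\x=\w_t$, $\y=\w_{t+1}$, $\z=\z_t$, and note that $F_t(\x)=nF(\x)$.

\emph{Case A.} Insignificance gives $\bar F_t(\y)-\bar F_t(\z)\le\zeta_{2,t}\varepsilon_t$ and $\bar F_t(\z)-\bar F_t(\x)\le\hat F_t(\x)-\hat F_t(\z)$. Using these in turn,
\[
nF(\y)+nc\|\y-\x\|^2=F_t(\y)\le F_t(\z)+(1+\zeta_{2,t})\varepsilon_t\le nF(\x)+(1+\zeta_{2,t})\varepsilon_t .
\]
By this and Lemma~\ref{lem:growth} for $\hat F_t$ at $\y$,
\[
\frac c2\|\x-\z\|^2\le c\|\y-\x\|^2+c\|\y-\z\|^2\le F(\x)-F(\y)+\frac{1+\zeta_{2,t}}n\,\varepsilon_t+\frac2{|S_t|}\,\varepsilon_t .
\]

\emph{Case B.} Insignificance gives $F_t(\y)-F_t(\z)\le\varepsilon_t+\zeta_t\bigl(F_t(\y)-F_t(\z)\bigr)$. By this and Lemma~\ref{lem:growth} for $F_t$ at $\x$,
\[
nF(\y)\le F_t(\y)\le F_t(\z)+\frac{\varepsilon_t}{1-\zeta_t}\le nF(\x)-\frac{nc}2\|\x-\z\|^2+\frac{\varepsilon_t}{1-\zeta_t}.\qedhere
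\]
\end{proof}

\section{Convergence of ADASS}
Let $\g_t=(\w_t-\z_t)/\gamma$. By~\eqref{eq:grad}, this is $\nabla M_{\gamma,r}(\w_t;f_{S_t})$ in Case~A and $\nabla M_{\gamma,r}(\w_t;f_{[n]})$ in Case~B. Summing Lemma~\ref{lem:descent} gives a bound with no restriction on the size of $S_t$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. In either case, if $\kappa_t\theta_{1,t}\le1/(8\gamma)$ for $1\le t\le T$, then
\[
\frac2{T(T+1)}\sum_{t=1}^Tt\,\EB\|\g_t\|^2\le\frac{16\delta}{\gamma(T+1)}+\frac{16\theta_2}{\gamma T(T+1)}\sum_{t=1}^T\EB\kappa_t .
\]
\end{theorem}
\begin{proof}
The point $\z_t$ is determined before the solver is called, so~\eqref{eq:solver} with $\w=\z_t$ gives $\kappa_t\EB_t\varepsilon_t\le\frac\gamma8\|\g_t\|^2+\kappa_t\theta_2/t$. The left side of~\eqref{eq:descent} equals $\frac\gamma4\|\g_t\|^2$ and is bounded, as $\z_t\in B_t$. Hence, with $a_t=\EB F(\w_t)-F(\w^*)\in[0,\delta]$,
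\[
\frac\gamma8\,t\,\EB\|\g_t\|^2\le t(a_t-a_{t+1})+\theta_2\,\EB\kappa_t .
\]
Sum over $t$, use $\sum_{t=1}^Tt(a_t-a_{t+1})=\sum_{t=1}^Ta_t-Ta_{T+1}\le T\delta$, and multiply by $16/(\gamma T(T+1))$.
\end{proof}

We now read off the two bounds of \citet{zhao2019}. Part~(a) below is their subset theorem with the one extra condition~\eqref{eq:size}. Part~(b) is their full-loss theorem. When $|S_t|$ and the constants $\zeta$ are nonrandom, the expectations on the right can be omitted.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and let the conditions below hold for $1\le t\le T$.
\begin{itemize}
\item[(a)] In Case~A, suppose that $\zeta_{2,t}\le\zeta_2$, that $\theta_{1,t}\le\frac n{24\gamma(1+\zeta_2)|S_t|}$, and that
\begin{align}\label{eq:size}
(1+\zeta_{2,t})|S_t|^2\ge n .
\end{align}
Then
\begin{multline}\label{eq:subset}
\frac2{T(T+1)}\sum_{t=1}^Tt\,\EB\|\nabla M_{\gamma,r}(\w_t;f_{S_t})\|^2\\
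\le\frac{16\delta}{\gamma(T+1)}+\frac{48\theta_2}{\gamma T(T+1)}\sum_{t=1}^T\EB\frac{(1+\zeta_{2,t})|S_t|}n .
\end{multline}
\item[(b)] In Case~B, suppose that $\zeta_t\le\zeta<1$ and $\theta_{1,t}\le\frac{n(1-\zeta)}{24\gamma|S_t|}$. Then
\begin{multline}\label{eq:full}
\frac2{T(T+1)}\sum_{t=1}^Tt\,\EB\|\nabla M_{\gamma,r}(\w_t;f_{[n]})\|^2\\
\le\frac{16\delta}{\gamma(T+1)}+\frac{48\theta_2}{\gamma T(T+1)}\sum_{t=1}^T\EB\frac{|S_t|}{n(1-\zeta_t)} .
\end{multline}
\end{itemize}
\end{corollary}
\begin{proof}
Let $\sigma_t=(1+\zeta_{2,t})|S_t|/n$ in~(a) and $\sigma_t=|S_t|/(n(1-\zeta_t))$ in~(b). The hypotheses give $3\sigma_t\theta_{1,t}\le1/(8\gamma)$, so by Theorem~\ref{thm:main} it suffices that $\kappa_t\le3\sigma_t$. In~(a), $\kappa_t=(\sigma_t+2)/|S_t|$, and~\eqref{eq:size} says that $1/|S_t|\le\sigma_t$. In~(b), $\kappa_t=\sigma_t/|S_t|$.
\end{proof}

For the full loss, Theorem~\ref{thm:main} is stronger than~\eqref{eq:full}: it allows $\theta_{1,t}$ to be $3|S_t|$ times larger, and its $t$th error term is $3|S_t|$ times smaller. For the selected loss, condition~\eqref{eq:size} holds whenever $|S_t|\ge\sqrt n$. On the CIFAR training sets used by Zhao et al., this means keeping $224$ of the $50000$ samples.

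\section{Negative Examples}
This section is not needed for the proof above. It shows why condition~\eqref{eq:size} and convention~\eqref{eq:grad} are there. For $L>0$, both examples use
\[
h(u)=-u+\tfrac14\max(u-L,0)^2 .
\]
This function is convex and differentiable, equals $-u$ for $u\le L$, and has minimum $-L-1$. We take $c=1$ and $\gamma=1/2$.

\subsection{Small Subsets}
When $|S_t|$ is small, the stated tolerance $\theta_{1,t}$ is large. It then admits a solver that makes very little progress, even if $\bar F_t$ is $0$-insignificant.

\begin{proposition}\label{prop:neg}
Fix $\lambda,\alpha\in(0,1)$, $\zeta_2\ge0$, and integers $p\ge1$ and $n>s\ge2$ with
\[
n\ge12(1/\lambda-1)(1+\zeta_2)s^2 .
\]
For each $T$ there is a deterministic run of ADASS on differentiable convex losses in $\RB^2$, with $\zeta_{2,t}=\zeta_2$ and with $|S_t|=s$ for $t\ge p$, that satisfies all hypotheses of Corollary~\ref{cor}(a) other than~\eqref{eq:size}. As $T\to\infty$, the left side of~\eqref{eq:subset} tends to $4$ and the right side tends to $32\lambda(1+s/n)$.
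\end{proposition}

The construction is in Appendix~\ref{app}. With $\lambda=1/10$, it violates~\eqref{eq:subset} whenever $(1+\zeta_2)s^2\le n/108$. Thus~\eqref{eq:size} is sharp up to the factor $108$; we have not determined the best factor. Letting $\lambda\to0$ and $n\to\infty$ shows that no other absolute constants in place of $16$, $24$ and $48$ make the unrestricted statement true.

One might instead impose~\eqref{eq:solver} on the average $\hat F_t/|S_t|$, which is a weaker hypothesis. The proof of Theorem~\ref{thm:main} then applies with $|S_t|\kappa_t$ in place of $\kappa_t$. This coefficient is $\sigma_t$ in Case~B, so Corollary~\ref{cor}(b) is unchanged. It is $\sigma_t+2$ in Case~A, so Corollary~\ref{cor}(a) holds with~\eqref{eq:size} replaced by $\sigma_t\ge1$. Proposition~\ref{prop:neg} still refutes the unrestricted statement.

\subsection{A Moving Ball}\label{sec:ball}
Suppose that $\nabla M_{\gamma,r}$ were read as the derivative of $\w\mapsto M_{\gamma,r}(\w;\phi)$ with the ball moving, even when the constraint is active. Take $n=d=1$, $f_1=h$, $r=1/64$, $L=(T+2)r$, $w_0=0$ and an exact solver. Then $w_t=tr$ for $t\le T+1$. The hypotheses of both parts of Corollary~\ref{cor} hold with $\delta=L+1$ and with all constants $\theta$ and $\zeta$ equal to zero. Near each $w_t$ with $t\le T$ we have $M_{\gamma,r}(w;h)=-w-r+r^2$. The left sides of~\eqref{eq:subset} and~\eqref{eq:full} would therefore equal $1$, while the right sides tend to $32r=1/2$.

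\section{Conclusion}
In this paper, we reduced the convergence analysis of ADASS to the descent inequality~\eqref{eq:descent} and one summation. This proves the full-loss theorem of Zhao et al.\ with a smaller error term. It proves their subset theorem when $|S_t|\ge\sqrt n$, and a restriction of that order is necessary. For smaller subsets, Theorem~\ref{thm:main} gives a solver accuracy under which the $O(1/T)$ rate still holds.

\begin{thebibliography}{9}

\bibitem[Chen et~al.(2019)]{chen2019}
Zaiyi Chen, Zhuoning Yuan, Jinfeng Yi, Bowen Zhou, Enhong Chen, and Tianbao Yang.
\newblock Universal stagewise learning for non-convex problems with convergence on averaged solutions.
\newblock In \emph{International Conference on Learning Representations}, 2019. arXiv:1808.06296.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019model}
Damek Davis and Dmitriy Drusvyatskiy.
\newblock Stochastic model-based minimization of weakly convex functions.
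\newblock \emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem[Davis and Grimmer(2019)]{davis2019pgsg}
Damek Davis and Benjamin Grimmer.
\newblock Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems.
\newblock \emph{SIAM Journal on Optimization}, 29(3):1908--1930, 2019. Numbering as in arXiv:1707.03505.

\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~Tyrrell Rockafellar.
\newblock Monotone operators and the proximal point algorithm.
\newblock \emph{SIAM Journal on Control and Optimization}, 14(5):877--898, 1976.

\bibitem[Xie(2026)]{xie2026}
Miaolan Xie.
\newblock An adaptive proximal framework for stochastic weakly convex optimization.
\newblock arXiv:2606.17285, 2026.

\bibitem[Zhao et~al.(2019)]{zhao2019}
Shen-Yi Zhao, Hao Gao, and Wu-Jun Li.
\newblock ADASS: Adaptive sample selection for training acceleration.
\newblock arXiv:1906.04819, 2019.

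\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:neg}}\label{app}
We make the circle with diameter $[\w_t,\z_t]$ a level set of $\bar F_t$, and let the solver return a point of this circle close to $\w_t$.

\paragraph{Construction.} Let $r=2$, $L=(T+1)\lambda+2$ and $\beta=1+s/n$. Choose nonzero numbers $b_1,\ldots,b_s$ with sum zero and a large number $K$. For $\w=(u,v)$, set
\[
f_i(\w)=2h(u)+Kb_iv\quad(i\le s),\qquad f_i(\w)=h(u)\quad(i>s).
\]
Then $F(\w)=\beta h(u)$. Put $\e=(1,0)$ and $\dd=\bigl(\lambda,\sqrt{\lambda(1-\lambda)}\bigr)$, so that $\|\dd\|^2=\dd^T\e=\lambda$. The run is
\[
\w_t=t\dd,\qquad S_t=[n]\ \ (t<p),\qquad S_t=[s]\ \ (t\ge p).
\]
All balls $B_t$ with $t\le T+1$ lie in the half-plane $u\le L$, where the losses are linear. Since $F(\w_t)\le0$, we may take $\delta=\beta(L+1)$.

\paragraph{Selection.} Over $p$ epochs, the loss $f_i$ changes in absolute value by $p\lambda$ if $i>s$, and by $p\,|Kb_i\sqrt{\lambda(1-\lambda)}-2\lambda|$ if $i\le s$. For large $K$, the set $[s]$ therefore consists of the samples with the largest changes and satisfies~\eqref{eq:select}.

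\paragraph{Epochs $t\ge p$.} For $\|\q\|\le2$, up to additive constants,
\[
\hat F_t(\w_t+\q)=s\|\q-\e\|^2,\qquad \bar F_t(\w_t+\q)=(n-s)\bigl(\|\q\|^2-\q^T\e\bigr).
\]
Thus $\z_t=\w_t+\e$ is interior to $B_t$, and $\|\g_t\|^2=4$. The second expression vanishes at $\q=\mathbf 0$, $\e$ and $\dd$. So $\bar F_t$ is $0$-insignificant at both $\w_t$ and $\w_{t+1}$, and we may take $\zeta_{1,t}=0$ and $\zeta_{2,t}=\zeta_2$. For every $\q$,
\[
\|\q-\e\|^2+(1/\lambda-1)\|\q\|^2=\frac1\lambda\|\q-\lambda\e\|^2+1-\lambda\ \ge\ 1-\lambda=\|\dd-\e\|^2 .
\]
Hence~\eqref{eq:solver} holds at every point of $B_t$, with $\theta_{2,t}=0$ and
\[
\theta_{1,t}=s(1/\lambda-1)\le\frac n{12(1+\zeta_2)s}=\frac n{24\gamma(1+\zeta_2)|S_t|}.
\]

\paragraph{Epochs $t<p$.} Here $\bar F_t=0$, so insignificance holds with the same constants. Up to an additive constant, $\hat F_t(\w_t+\q)=n\|\q-\beta\e/2\|^2$, and so $\|\g_t\|=\beta$. Since $1\le\beta\le2$,
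\[
\|\dd-\beta\e/2\|^2=(1-\beta)\lambda+\beta^2/4\le1 .
\]
Hence~\eqref{eq:solver} holds with $\theta_{1,t}=0$ and $\theta_{2,t}=n$. We may therefore take $\theta_2=pn$, which does not depend on $T$.

\paragraph{Limits.} Since $\|\g_t\|^2=4$ for all $t\ge p$, the left side of~\eqref{eq:subset} tends to $4$. On the right, the first term is $32\beta(L+1)/(T+1)$, which tends to $32\beta\lambda$. The second is at most $96pn(1+\zeta_2)/(T+1)$, which tends to $0$. \qed

\end{document}
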